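\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Damped Stochastic Gradient Dynamics\\Reveals the Population Hessian Rank at the Minimax Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The expected loss of Langevin dynamics reveals the rank of a Hessian that can be accessed exactly. In learning, the Hessian is an average over data, and the Hessian of one example can be indefinite even at a minimum. We determine how many examples are needed to recover the rank, the Morse index and the spectrum of this average. We assume only that the per-example Hessian has mean squared Frobenius norm at most $\sigma^2$ and effective rank $b$. For a Hessian of rank at most $r$ and every sample size $n$, the minimax $\ell_1$ error of the eigenvalues is, up to universal constants,
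\[
\sigma\min\Big\{\sqrt b,\ \sqrt{\tfrac{r}{n\log(e+r^3/(b^3n))}}\Big\}.
\]
We also find the minimax error of the rank and of the index under a spectral gap. Thus the logarithmic gain in effective sample size known for discrete distributions needs neither commutativity, positivity nor boundedness. In particular, the rank can be estimated when the empirical Hessian has only a vanishing fraction of it. The estimator makes one pass of stochastic gradient dynamics with an imaginary stepsize and a complex damping, and reduces the damping bias by analytic continuation.
\end{abstract}

\section*{Introduction}
The Hessian rank counts the directions in which a loss constrains a model to second order, and it serves as a measure of the complexity of neural networks (NNs) \citep{singh}. \citet{bar} showed that it can be read from the expected loss of preconditioned Langevin dynamics (LD). Their algorithm computes a full-batch gradient at every iteration, so it measures the Hessian of the data it is given. If these data are a sample, the result can be far from the population value. Directions that the sample misses lower the rank, and fluctuations in flat directions raise it.

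This raises a basic question: how many examples does it take to reveal the Hessian rank? The formula of \citet{bar} suggests an answer. For their choice of noise, the expected loss at time $t$ is proportional to $\sum_j(1-e^{-2t\lambda_j})$, where the $\lambda_j$ are the eigenvalues of the preconditioned Hessian. If the $\lambda_j$ were frequencies of species, this would be the expected number of species in a Poisson sample of mean size $2t$. For counting species, $n$ observations are known to be worth about $n\log n$ \citep{vv,osw,wy}.

The analogy is exact when each example contributes a coordinate projection to the Hessian. The Hessians of actual examples do not commute, have rank larger than one, and have eigenvalues of both signs that cancel in the mean. There are then no counts to work with. Moreover, a gradient step on an indefinite example expands some direction, whatever the stepsize.

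In this paper, we show that the logarithmic gain holds for the mean of an arbitrary random symmetric matrix, under second moment bounds alone, and we find its exact order. We first construct an estimator of matrix functions of the population Hessian (Theorem~\ref{thm:g}). It predicts the expected loss of LD for any preconditioner and noise covariance. We then obtain the minimax error of the rank (Theorem~\ref{thm:rank}) and of the entire spectrum (Theorem~\ref{thm:spec}). The upper bounds do not depend on the number of parameters. They apply at saddle points, and they extend to the singular values of the mean of a random rectangular matrix.

\section*{Langevin Dynamics and Sampled Hessians}
Let $f(\theta)=\E\,\ell(\theta;X)$ be a loss on $\R^d$ with a stationary point at $0$, and let $f(0)=0$. The example $X$ may be drawn from a population or uniformly from a training set. We write
\[
A=\nabla^2\ell(0;X),\qquad H=\E A,
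\]
and observe independent copies $A_1,\dots,A_n$ of $A$.

For a preconditioner $G\succ0$ and a noise covariance $\Sigma$, the quadratic model of LD is $d\theta_t=-GH\theta_t\,dt+G\Sigma^{1/2}dW_t$ with $\theta_0=0$. Its expected loss is \citep[Theorem 1]{bar}\footnote{This form follows from the substitution $\theta=G^{1/2}\phi$ and equals $\frac14\Tr(G\Sigma(I-e^{-2GHt}))$. The cited statement has $\Sigma G$ in place of $G\Sigma$. The two agree when $G$ and $\Sigma$ commute, which includes the case that reveals the rank.}
\begin{equation}\label{eq:loss}
\E\big[\tfrac12\theta_t^\top H\theta_t\big]=\tfrac14\Tr\Big(B\big(I-e^{-2tG^{1/2}HG^{1/2}}\big)\Big),\qquad B=G^{1/2}\Sigma G^{1/2}.
\end{equation}
When $H\succeq0$ and $B=I$, it tends to $\frac14\rank H$.

We denote the operator, Frobenius and nuclear norms by $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. For $\sigma>0$ and an integer $b\ge1$, let $\mathcal P(\sigma,b)$ be the set of all laws of real symmetric $d\times d$ matrices such that
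\begin{equation}\label{eq:class}
\E\|A\|_F^2\le\sigma^2,\qquad \E\|A\|_*^2\le L^2:=b\sigma^2 .
\end{equation}
The second condition follows from the first when $\rank A\le b$, so $b$ is an effective rank of one example. Unless stated otherwise, the law of $A$ belongs to $\mathcal P(\sigma,b)$. Estimators may depend on the parameters of the class under consideration. The letters $c,C$ denote positive universal constants, and $\asymp$ denotes equality up to such constants.

\section*{Estimating the Expected Loss}
This section constructs the estimator and states the results. The proofs are in the appendix.

Functions of $H$ are superpositions of the matrices $e^{iuH}$. One pass of stochastic gradient descent with stepsize $-iu/n$ approximates $e^{iuH}$ in the mean, but its factors $I+iuA_j/n$ are expansions. We therefore damp each example. For $\tau\in\mathbb C$ with $\re\tau>0$, define
\begin{equation}\label{eq:prod}
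A_\tau=A(I-i\tau A)^{-1},\qquad H_\tau=\E A_\tau,\qquad
\Pi(u,\tau)=\Big(I+\frac{iu}{n}A_{n,\tau}\Big)\cdots\Big(I+\frac{iu}{n}A_{1,\tau}\Big).
\end{equation}
If $0\le u\le 2n\re\tau$, every factor is a contraction, whatever the signs and sizes of the eigenvalues of $A_j$. The product then concentrates, but around $e^{iuH_\tau}$. The smallest admissible damping causes a bias of order $u^2\sigma^2/n$.

The point of this particular damping is that $e^{iuH_\tau}$ is bounded and holomorphic on the whole half-plane $\re\tau>0$. By Cauchy's theorem, a weighted average over admissible dampings equals a weighted average over dampings that are $K$ times smaller. Used directly, the smaller dampings would require $nK$ examples.

Fix $K\ge1$. Fix also a smooth $\psi\ge0$ supported in $[\frac14,1]$ with $\sum_U\psi(u/U)=1$ for $u>0$, where $U$ always ranges over the integer powers of $2$. Put
\[
w(z)=\frac{6e}{2\pi i}\,\frac{e^z}{(1+z)^4},\qquad \tau_U(z)=\frac{Uz}{2nK}.
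\]
The residue at $-1$ shows that $w$ has integral $1$ along every upward vertical line in $\re z>0$. For $u>0$, our estimate of $e^{iuH}$ is
\begin{equation}\label{eq:phi}
\widehat\Phi(u)=\sum_U\psi(u/U)\int_{\re z=K}\Pi\big(u,\tau_U(z)\big)\,w(z)\,dz .
\end{equation}
Call $g:\R\to\R$ a \emph{filter} if $g(0)=0$ and $g'(x)=\int_\R e^{iux}m(u)\,du$ with $\int(1+|u|)|m(u)|\,du<\infty$. We estimate $g(H)$ by
\begin{equation}\label{eq:ghat}
\widehat g=2\re\int_0^\infty\frac{\widehat\Phi(u)-I}{iu}\,m(u)\,du,
\end{equation}
where the real part is taken entrywise.

\begin{theorem}[\textbf{Functions of the population Hessian}]\label{thm:g}
For every filter $g$, every $K\ge1$ and every real matrix $B$ with $\|B\|\le1$,
\[
\Big(\E\big|\Tr\big(B(\widehat g-g(H))\big)\big|^2\Big)^{1/2}
\le \frac{C\sigma^2}{nK}\int|u\,m(u)|\,du+\frac{Ce^KL}{\sqrt n}\int|m(u)|\,du .
\]
\end{theorem}

The bias is divided by $K$ and the fluctuation is multiplied by $e^K$. When the bias dominates by a polynomial factor, we can afford a logarithmic $K$. Specifically, let $g(x)=g_0(x/\gamma)$, where $g_0(0)=0$ and $g_0'$ is a fixed Schwartz function, and set
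\begin{equation}\label{eq:k}
k=\frac{\sigma^2}{n\gamma^2},\qquad K=\max\Big\{1,\frac14\log\frac kb\Big\}.
\end{equation}
Up to a constant depending on $g_0$, the bound in Theorem~\ref{thm:g} is then
\begin{equation}\label{eq:scaled}
\frac kK+e^K\sqrt{bk}\le C\Big(\frac{k}{\log(e+k/b)}+\sqrt{bk}\Big),
\end{equation}
since $e^K\sqrt{bk}\le e\,k\,(k/b)^{-1/4}$ for $k\ge b$. Taking $g_0(x)=1-e^{-2x}$ on $x\ge0$ and $\gamma=1/t$ gives the following result.

\begin{corollary}[\textbf{Expected loss over time}]
Suppose that $H\succeq0$ and that the law of $G^{1/2}AG^{1/2}$ is in $\mathcal P(\sigma,b)$. Let $k_t=\sigma^2t^2/n$. For given $G$ and $\Sigma$, the expected loss \eqref{eq:loss} can be estimated with root mean square error at most
\[
C\|B\|\Big(\frac{k_t}{\log(e+k_t/b)}+\sqrt{bk_t}\Big).
\]
\end{corollary}

\subsection*{The Number of Examples Revealing the Hessian Rank}
No finite sample distinguishes zero eigenvalues from arbitrarily small ones. We therefore let $\mathcal P_\gamma(\sigma,b)$ consist of the laws in $\mathcal P(\sigma,b)$ for which every nonzero eigenvalue of $H$ has absolute value at least $\gamma$.

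\begin{theorem}[\textbf{Minimax error of the rank}]\label{thm:rank}
Let $k=\sigma^2/(n\gamma^2)$. If $2\le k\le d$, then
\[
\inf_{\widehat r}\sup_{\mathcal P_\gamma(\sigma,b)}\E\,|\widehat r-\rank H|
\asymp\min\Big\{\frac L\gamma,\ \frac{k}{\log(e+k/b)}\Big\}.
\]
The upper bound holds for all $k$ and $d$. The lower bound holds even when $H\succeq0$.
\end{theorem}

The term $L/\gamma$ is the a priori bound on the rank. To interpret the other term, suppose that $\|A\|\le1$, $\rank A\le b$ and $\gamma=1/\kappa$. The rank of $H$ can then be of order $b\kappa$, and the error is $o(b\kappa)$ as soon as $n\gg\kappa/\log\kappa$. For $\kappa/\log\kappa\ll n\ll\kappa$, the empirical Hessian has rank at most $nb=o(b\kappa)$. In this range, almost all of the directions being counted are absent from the sample.

The estimator also adapts to the shape of the noise. Fix a smooth even $\chi$ supported in $(-1,1)$ with $\chi(0)=1$. The \emph{rank filter} is $g(x)=1-\chi(x/\gamma)$. On $\mathcal P_\gamma(\sigma,b)$, the matrix $g(H)$ is the projection onto the range of $H$.

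\begin{proposition}[\textbf{A bound for each law}]\label{prop:inst}
Let the law of $A$ be in $\mathcal P_\gamma(\sigma,b)$, and let $v_1,\dots,v_d$ be the eigenvalues of $V=\E A^2$. For the rank filter and every $K\ge1$,
\[
\E\,|\Tr\widehat g-\rank H|\le C\sum_{j=1}^d\min\Big\{1,\frac{v_j}{nK\gamma^2}\Big\}+\frac{Ce^KL}{\gamma\sqrt n}.
\]
\end{proposition}

The sum is a soft count of the directions in which the noise of $nK$ examples would exceed the gap. The estimator does not use $V$.

\subsection*{The Entire Spectrum}
Next, we drop the gap assumption. Let $\lambda(H)\in\R^d$ list the eigenvalues of $H$ in nonincreasing order.

\begin{theorem}[\textbf{Minimax error of the spectrum}]\label{thm:spec}
For all integers $n\ge1$ and $1\le b\le r\le d$,
\[
\inf_{\widehat\lambda}\ \sup_{\mathcal P(\sigma,b):\ \rank H\le r}\E\|\widehat\lambda-\lambda(H)\|_1
\asymp\sigma\min\Bigg\{\sqrt b,\ \sqrt{\frac{r}{n\log\big(e+r^3/(b^3n)\big)}}\Bigg\}.
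\]
\end{theorem}

Taking $r=d$ leaves \eqref{eq:class} as the only assumption. The eigenvalues of the empirical Hessian, truncated to rank $r$, give the rate $\sigma\sqrt{r/n}$. Theorem~\ref{thm:spec} multiplies the effective sample size by a factor of order $\log(r/b)$ whenever $n\le(r/b)^{3-\delta}$ for a fixed $\delta>0$. It also describes how this gain fades as $n$ approaches $(r/b)^3$, and shows that there is no gain when $b$ is comparable to $r$.

Because signs are allowed, symmetry can be dropped. The nonzero eigenvalues of $\left(\begin{smallmatrix}0&Y\\Y^\top&0\end{smallmatrix}\right)$ are the nonzero singular values of $Y$ and their negatives. Applying Theorem~\ref{thm:spec} with parameters $(\sqrt2\sigma,2b,2r)$ gives the following.

\begin{corollary}[\textbf{Singular values of any mean}]\label{cor:rect}
Let $Y$ be a random rectangular matrix satisfying \eqref{eq:class}, with $\rank\E Y\le r$ and $b\le r$. The singular values of $\E Y$ can be estimated in $\ell_1$ at the rate of Theorem~\ref{thm:spec}.
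\end{corollary}

For example, let $M$ be any $d\times d$ matrix with entries in $[-1,1]$, and take $Y=d^2M_{jl}\,e_je_l^\top$ at a uniformly random position $(j,l)$. From $n\le d^2$ sampled entries, the singular values of $M/\sqrt d$ are recovered with average error at most $C\sqrt{d^2/(n\log d)}$. A vanishing fraction of the entries therefore suffices, with no rank or incoherence assumption. Similarly, let $x,y$ be arbitrary random vectors in the unit ball of $\R^d$. Theorem~\ref{thm:spec} with $A=xx^\top-yy^\top$ estimates $\|\E xx^\top-\E yy^\top\|_*$ to any fixed accuracy from $O(d/\log d)$ samples.

\subsection*{Saddle Points}
None of the three theorems requires $H\succeq0$. At a saddle point, one also wants the Morse index, which is the number of negative eigenvalues of $H$ and hence of unstable directions of LD.

\begin{corollary}[\textbf{Counting escape directions}]\label{cor:index}
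The minimax rate in Theorem~\ref{thm:rank} is unchanged if the rank is replaced by the Morse index.
\end{corollary}

\section*{Application to Hessian Rank Estimation}
\subsection*{Algorithm}
The rank estimate can be computed without forming a $d\times d$ matrix. Write $\chi(x)=\int e^{iux}\check\chi(u)\,du$, so that the rank filter has $m(u)=-iu\gamma\check\chi(\gamma u)$. Then
\[
\Tr\widehat g=\re\int\Tr\big(I-\Pi(u,\tau_U(z))\big)\,d\nu,\qquad
d\nu=2\gamma\check\chi(\gamma u)\psi(u/U)w(z)\,du\,dz .
\]
Here $\nu$ is a finite complex measure on triples $(u,U,z)$ with $u>0$ and $\re z=K$, and $\|\nu\|$ denotes its total variation. Algorithm~\ref{alg} samples this integral and estimates the traces with random sign vectors \citep{hutch}.

\begin{algorithm}[ht]
\caption{Population Hessian rank estimation}\label{alg}
\textbf{Input}: a stream $A_1,\dots,A_n$\\
\textbf{Parameters}: gap $\gamma$, gain $K$, number of chains $p$\\
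\textbf{Output}: $\widehat r$
\begin{algorithmic}[1]
\STATE For each chain, independently draw $(u,U,z)$ from $|\nu|/\|\nu\|$ and $\xi$ uniformly from $\{\pm1\}^d$
\STATE For each chain, set $\alpha=\|\nu\|\frac{d\nu}{d|\nu|}(u,U,z)$, $\tau=\tau_U(z)$ and $\theta=\xi$
\FOR{$j=1,\dots,n$}
\STATE In each chain, update $\theta\leftarrow\theta+\frac{iu}{n}A_j(I-i\tau A_j)^{-1}\theta$
\ENDFOR
\RETURN the average $\widehat r$ of $\re\big(\alpha\,\xi^\top(\xi-\theta)\big)$ over the chains
\end{algorithmic}
\end{algorithm}

\begin{proposition}[\textbf{One pass over the data}]\label{prop:alg}
For every law in $\mathcal P_\gamma(\sigma,b)$, the output of Algorithm~\ref{alg} satisfies
\[
\E\,|\widehat r-\rank H|\le\frac{C\sigma^2}{nK\gamma^2}+\frac{Ce^KL}{\gamma\sqrt{\min\{n,p\}}}.
\]
\end{proposition}

For $k\ge b$, taking $p=n$ and $K$ as in \eqref{eq:k} attains the error $Ck/\log(e+k/b)$. Far fewer chains suffice for a fixed relative accuracy. In the example following Theorem~\ref{thm:rank}, fix $0<\delta\le\frac14$ and take $K=\delta\log\kappa$ and $p=\lceil\kappa^{3\delta}\rceil$. The error is still $o(b\kappa)$ for $n\gg\kappa/\log\kappa$, and only $O(\kappa^{3\delta})$ vectors are kept between examples.

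\subsection*{Neural Networks}
Consider a fully connected NN with $N$ non-input neurons and a twice differentiable loss. Fix one example. Its loss is constant along weight perturbations that annihilate the input of every layer, where biases are treated as weights on a constant input. These perturbations form a subspace of codimension at most $N$. The quadratic form of $A$ vanishes on this subspace, so $\rank A\le2N$ and we may take $b=2N$.

At a fixed depth and equal widths, $b$ is therefore of order $\sqrt d$. With $r=d$ and $n\le d$, the gain in Theorem~\ref{thm:spec} is of order $\log d$. Each update in Algorithm~\ref{alg} takes place in a Krylov space of dimension at most $b+1$, so in exact arithmetic it costs $O(b)$ Hessian-vector products on one example.

\section*{Related Work}
The methods of \citet{bar}, \citet{ubaru} and \citet{ghorbani} estimate the rank or the spectral density of a matrix that can be applied exactly. Our subject is the statistical error that remains when the matrix is known only through samples.

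The closest results concern $A=e_Je_J^\top$ for a random symbol $J$. In that case the rank is a support size and the spectrum is a sorted distribution. The logarithmic gain was discovered by \citet{vv}. \citet{wy} found the optimal rates for support size, and \citet{osw} found the optimal range for extrapolating the number of species. \citet{hjw} proved the rate $\sqrt{r/(n\log n)}$ for sorted distributions, with an additional term $\min\{\sqrt{r/n},n^{-1/3}\}$ determined up to factors $n^{\epsilon}$. Signed commutative problems were solved by \citet{cailow} for normal means and by \citet{jhw} for differences of discrete distributions. Proposition~\ref{prop:inst} is in the spirit of the data amplification of \citet{hao}. These works use the explicit law of each coordinate. Our lower bounds reduce to those of \citet{wy} and \citet{hjw}, except for small $k/b$ and for large $n$. For large $n$ we use moment matching in many windows, an idea also taken from this literature.

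For covariance matrices, \citet{kv} estimate the spectrum from a sublinear sample when the data are linear images of independent coordinates; see also \citet{lw} and, for Gaussian data, \citet{kolt}. The increasing-cycle statistics of \citet{kv} are the coefficients of the trace of an undamped ordered product, so \eqref{eq:prod} descends from their construction. \citet{khetan} estimate spectra from sampled entries through Schatten norms. \citet{sw} estimate every eigenvalue of a bounded matrix on the scale $d$, whereas the example after Corollary~\ref{cor:rect} concerns the bulk scale $\sqrt d$. Logarithmic gains were recently obtained for spectra of quantum states \citep{pstw,bst}, under a different observation model. We know of no earlier result of this kind for general matrix means.

Several tools are borrowed. Extrapolation in an artificial noise parameter goes back at least to \citet{simex}, and complex analysis was applied to species problems by \citet{pw}. Dyadic decompositions of functions of dissipative operators are used by \citet{ap}. What is new here is a damping that makes the sampled product contractive while keeping its population counterpart bounded and holomorphic on a half-plane.

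\section*{Conclusions}
We determined, up to universal constants, how accurately $n$ examples reveal the rank, the Morse index and the spectrum of a population Hessian under second moment bounds. All of our hard instances are diagonal, so noncommutativity costs at most a constant factor. The rank estimator needs one pass over the data. The results are theoretical: we have not optimized the constants or run experiments, and we make no claim about the running time of the minimization used for Theorem~\ref{thm:spec}.

\appendix
\section{Proofs}
A complex matrix $M$ is \emph{dissipative} if $\im(v^*Mv)\ge0$ for all $v$. We write $\lambda=\lambda(H)$ and $\bar\lambda=\lambda(\bar H)$, where $\bar H=\frac1n\sum_jA_j$. By the Hoffman--Wielandt inequality,
\begin{equation}\label{eq:hw}
\E\|\bar\lambda-\lambda\|_2^2\le\E\|\bar H-H\|_F^2\le\sigma^2/n .
\end{equation}
We also use $\|\lambda\|_1\le\E\|A\|_*\le L$ and
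\begin{equation}\label{eq:w}
\int_{\re z=x}|z|^j\,|w(z)|\,|dz|\le Ce^x\qquad(x\ge1,\ j=0,1,2).
\end{equation}

\subsection{Proof of Theorem~\ref{thm:g}}
Define $\bar\Phi(u)$ by replacing $\Pi(u,\tau)$ with $e^{iuH_\tau}$ in \eqref{eq:phi}. Define $\bar g$ by replacing $\widehat\Phi$ with $\bar\Phi$ in \eqref{eq:ghat}. Both are deterministic.

\paragraph{Fluctuation.} If $\psi(u/U)\ne0$ and $\re z=K$, then $u\le U=2n\re\tau_U(z)$. Thus Lemma~\ref{lem:prod} applies, with $|\tau|/\re\tau=|z|/K\le|z|$. Minkowski's inequality and \eqref{eq:w} give
\begin{equation}\label{eq:fl}
\Big(\E\big|\Tr\big(B(\widehat\Phi(u)-\bar\Phi(u))\big)\big|^2\Big)^{1/2}\le\frac{Ce^KuL}{\sqrt n},
\end{equation}
and hence
\begin{equation}\label{eq:flg}
\Big(\E\big|\Tr\big(B(\widehat g-\bar g)\big)\big|^2\Big)^{1/2}\le\frac{Ce^KL}{\sqrt n}\int|m(u)|\,du .
\end{equation}

\paragraph{Bias.} By Lemma~\ref{lem:damp}(a,c) and dominated convergence, $H_\tau$ is dissipative and holomorphic in $\re\tau>0$. By Lemma~\ref{lem:diss}(a), $\|e^{iuH_\tau}\|\le1$ there. Since $w(z)=O(|z|^{-4})$ in the strip $1\le\re z\le K$, Cauchy's theorem moves the line of integration in $\bar\Phi$ to $\re z=1$. On that line, Lemma~\ref{lem:damp}(d) gives
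\begin{equation}\label{eq:close}
\|H_{\tau_U(z)}-H\|_*\le\frac{U|z|^2\sigma^2}{2nK}.
\end{equation}
Define the entire functions
\[
g_U(\zeta)=\int_0^\infty\frac{e^{iu\zeta}}{iu}\,m(u)\psi(u/U)\,du .
\]
Since $g$ is real, $g(H)=2\re\int_0^\infty(iu)^{-1}(e^{iuH}-I)\,m(u)\,du$. The weights $\psi(u/U)$ sum to $1$ and $w$ integrates to $1$, so
\begin{equation}\label{eq:bias}
\bar g-g(H)=2\re\sum_U\int_{\re z=1}\big(g_U(H_{\tau_U(z)})-g_U(H)\big)\,w(z)\,dz .
\end{equation}
By Lemma~\ref{lem:diss}(b), \eqref{eq:close} and \eqref{eq:w}, this converges absolutely and
\[
\|\bar g-g(H)\|_*\le\frac{C\sigma^2}{nK}\sum_UU\int_0^\infty|m(u)|\psi(u/U)\,du\le\frac{C\sigma^2}{nK}\int|u\,m(u)|\,du .
\]
The last step uses $U\le4u$ on the support of $\psi(u/U)$. Together with \eqref{eq:flg}, this proves the theorem.\qed

\subsection{Proof of Theorem~\ref{thm:rank} and Corollary~\ref{cor:index}}
\paragraph{Upper bound.} The estimate $0$ has error $\rank H\le\|\lambda\|_1/\gamma\le L/\gamma$.

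If $k\ge b$, use $\Tr\widehat g$ for the rank filter, with $K$ as in \eqref{eq:k}. In this range $\sqrt{bk}\le Ck/\log(e+k/b)$, so \eqref{eq:scaled} bounds the error by $Ck/\log(e+k/b)$.

If $k<b$, count the indices with $|\bar\lambda_j|>\gamma/2$. Every misclassified index has $|\bar\lambda_j-\lambda_j|\ge\gamma/2$. By \eqref{eq:hw}, the expected error is at most $4k\le Ck/\log(e+k/b)$.

For the Morse index, use $g_0(x/\gamma)$ with a smooth $g_0$ equal to $1$ on $(-\infty,-1]$ and to $0$ on $[0,\infty)$. When $k<b$, count the indices with $\bar\lambda_j<-\gamma/2$.

\paragraph{Lower bound for $k\le16b$.} Let $P$ be an orthogonal projection of rank $s=\min\{b,\lfloor k/2\rfloor\}\ge k/16$. Compare $A=0$ with the law under which $A=2n\gamma P$ with probability $1/(2n)$ and $A=0$ otherwise. The latter has $H=\gamma P$, $\rank A\le b$ and $\E\|A\|_F^2=2n\gamma^2s\le\sigma^2$. Under it, the whole sample vanishes with probability at least $\frac12$. Every estimator therefore has expected error at least $s/4$ under one of the two laws.

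\paragraph{Lower bound for $k>16b$.} Put
\[
k'=k/b,\qquad S=\big\lfloor\min\{k'/\log k',\sqrt{k'n}\}\big\rfloor\ge4,\qquad \eta=\frac{S^2}{k'n}\le1 .
\]
Since $bS\le k\le d$, there are mutually orthogonal coordinate projections $P_1,\dots,P_S$ of rank $b$. Let $\pi$ be a distribution on $\{1,\dots,S\}$ whose nonzero masses are at least $1/S$. With probability $\eta$, let $A=(\gamma S/\eta)P_J$ with $J\sim\pi$. Otherwise let $A=0$. Then
\[
\E\|A\|_F^2=\gamma^2S^2b/\eta=\sigma^2,\qquad H=\gamma S\sum_j\pi_jP_j .
\]
This law is in $\mathcal P_\gamma(\sigma,b)$, and $\rank H=b\,|\mathrm{supp}\,\pi|$.

The expected number of nonzero examples is $S^2/k'\le S/\log S$. With probability at least $\frac12$, there are at most $n_0=\lceil2S/\log S\rceil$ of them. The positions of the nonzero examples have a law that does not depend on $\pi$. Thus $n_0$ draws from $\pi$ suffice to simulate the sample conditioned on this event.

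A rank estimator with worst-case error $\mathcal R$ therefore yields a support size estimator with expected absolute error at most $2\mathcal R/b$. Clip it to $[0,S]$ and round it. Its mean squared error is then at most $4S\mathcal R/b$. By Lemma~\ref{lem:known}(a), this is at least $cS^2$ in the worst case. Hence
\[
\mathcal R\ge cbS\ge c\min\{k/\log(k/b),\sqrt{bkn}\},
\]
and $\sqrt{bkn}=L/\gamma$. All of these instances have $H\succeq0$. Replacing $A$ by $-A$ gives the lower bound for the Morse index.\qed

\subsection{Proof of Proposition~\ref{prop:inst}}
By \eqref{eq:flg}, it suffices to show that $\|\bar g-g(H)\|_*\le C\mathcal N$, where $\mathcal N$ is the sum in the statement. Let $Q$ be the spectral projection of $V$ onto the eigenvalues at most $nK\gamma^2$, and let $s=\rank(I-Q)$. Then $\mathcal N=s+\Tr(QV)/(nK\gamma^2)$.

Fix $U$ and $z$ with $\re z=1$, and let $M=H_{\tau_U(z)}$. The matrix $M-H$ differs from $Q(M-H)Q$ by a matrix of rank at most $2s$. Lemma~\ref{lem:damp}(d) gives
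\[
\|Q(M-H)Q\|_*\le\frac{U|z|^2\Tr(QV)}{2nK}.
\]
For $\im\zeta=-1/U$, put
\[
Y=(\zeta-M)^{-1}-(\zeta-H)^{-1}=(\zeta-M)^{-1}(M-H)(\zeta-H)^{-1}.
\]
Both resolvents have norm at most $U$ by Lemma~\ref{lem:diss}(a). So $\|Y\|\le2U$, and $Y=Y_1+Y_2$ with $\rank Y_1\le2s$ and $\|Y_2\|_*\le U^2\|Q(M-H)Q\|_*$. If $P$ is the orthogonal projection onto the range of $Y_1$, then $Y=PY+(I-P)Y_2$. Therefore
\[
\|Y\|_*\le4sU+\|Y_2\|_*\le CU(1+\gamma^2U^2)|z|^2\mathcal N .
\]

For the rank filter,
\[
g_U(\zeta)=-\gamma U\int_{1/4}^1\check\chi(\gamma Uv)\,\psi(v)\,e^{ivU\zeta}\,dv .
\]
Since $\check\chi$ is a Schwartz function, a direct bound and two integrations by parts give
\[
|g_U(\zeta)|\le\frac{C\beta_U}{1+U^2|\zeta|^2}\quad\text{for }\im\zeta\ge-1/U,\qquad \beta_U=\frac{\gamma U}{(1+\gamma U)^4}.
\]
The spectra of $M$ and $H$ lie in $\im\zeta\ge0$. Cauchy's formula thus gives $g_U(M)-g_U(H)=\frac1{2\pi i}\int_{\im\zeta=-1/U}g_U(\zeta)Y\,d\zeta$, and so
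\[
\|g_U(M)-g_U(H)\|_*\le C\beta_U(1+\gamma^2U^2)|z|^2\mathcal N .
\]
Insert this in \eqref{eq:bias}, and use \eqref{eq:w} and $\sum_U\beta_U(1+\gamma^2U^2)\le C$.\qed

\subsection{Proof of Theorem~\ref{thm:spec}: Upper Bound}
The estimate $0$ has error at most $L=\sigma\sqrt b$. For the other term, put $q=r^3/(b^3n)$. Let $\Lambda$ be the compact set of nonincreasing vectors in $\R^d$ with at most $r$ nonzero entries and $\ell_1$ norm at most $L$. It contains $\lambda$.

If $q<1$, let $\widehat\lambda$ be a point of $\Lambda$ nearest to $\bar\lambda$ in $\ell_2$. Then $\|\widehat\lambda-\lambda\|_1\le2\sqrt{2r}\,\|\bar\lambda-\lambda\|_2$, and \eqref{eq:hw} completes the proof. From now on, $q\ge1$. Set
\[
K=\max\{1,\tfrac18\log q\},\qquad \Omega=\frac{\sqrt{rnK}}\sigma,\qquad R=\frac{KL}r,\qquad \Delta=\sigma\sqrt{\frac r{nK}} .
\]
Since $K\asymp\log(e+q)$, we must achieve error $C\Delta$.

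\paragraph{Test functions.} Fix a real Schwartz function $\phi$ with integral $1$ and Fourier transform supported in $[-1,1]$. Let $\phi_\Omega(x)=\Omega\phi(\Omega x)$. Let $\mathcal G$ consist of all $g$ with $g(0)=0$ and $g'=h*\phi_\Omega$, where $h$ is real and $|h|\le\mathbf 1_{[-R,R]}$. Each $g\in\mathcal G$ is a filter with $\|g'\|_\infty\le C$. Its density $m$ is supported in $[-\Omega,\Omega]$, and $\|m\|_{L^2}\le C\sqrt R$ by Plancherel's theorem.

We claim that for every $\mu\in\Lambda$,
\begin{equation}\label{eq:dual}
\|\mu-\lambda\|_1\le\sup_{g\in\mathcal G}\Big|\sum_j\big(g(\mu_j)-g(\lambda_j)\big)\Big|+\sqrt{\frac{2L}R}\,\|\mu-\lambda\|_2+\frac{Cr}\Omega .
\end{equation}
Let $D(x)=\sum_j(\mathbf 1_{\mu_j>x}-\mathbf 1_{\lambda_j>x})$. Both vectors are sorted, so for each $x$ the nonzero summands have the same sign. Hence $\int|D|=\|\mu-\lambda\|_1$.

Only indices with $\max\{|\mu_j|,|\lambda_j|\}>R$ contribute to the integral over $|x|>R$. There are at most $2L/R$ of them, and Cauchy--Schwarz gives the middle term of \eqref{eq:dual}.

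The integral over $[-R,R]$ equals $\sum_j(F(\mu_j)-F(\lambda_j))$, where $F'=\mathrm{sign}(D)\mathbf 1_{[-R,R]}$. As $F$ is $1$-Lipschitz, $\|F-F*\phi_\Omega\|_\infty\le C/\Omega$. The function $F*\phi_\Omega$ belongs to $\mathcal G$ up to an additive constant, and $\mu_j\neq\lambda_j$ for at most $2r$ indices. This proves \eqref{eq:dual}.

\paragraph{Uniform error on $\mathcal G$.} For $g\in\mathcal G$, the piece $g_U$ vanishes when $U>4\Omega$. Its derivative is the convolution of $g'$ with a kernel whose $L^1$ norm depends only on $\psi$. Thus $\sup_\R|g_U'|\le C$. We take the trace in \eqref{eq:bias} and apply Lemma~\ref{lem:diss}(c), \eqref{eq:close} and \eqref{eq:w}:
\[
\sup_{g\in\mathcal G}|\Tr(\bar g-g(H))|\le\sum_{U\le4\Omega}\frac{CU\sigma^2}{nK}\le\frac{C\Omega\sigma^2}{nK}.
\]
For the fluctuation, Cauchy--Schwarz in $u$ and \eqref{eq:fl} give
\[
\E\sup_{g\in\mathcal G}|\Tr(\widehat g-\bar g)|
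\le C\sqrt R\,\Big(\int_0^\Omega\frac{\E|\Tr(\widehat\Phi(u)-\bar\Phi(u))|^2}{u^2}\,du\Big)^{1/2}
\le Ce^KL\sqrt{\frac{R\Omega}n}.
\]

\paragraph{The estimator.} Let $\widehat\lambda$ be a measurable minimizer over $\Lambda$ of the continuous function
\[
\mathcal J(\mu)=\sup_{g\in\mathcal G}\Big|\Tr\widehat g-\sum_jg(\mu_j)\Big|+\sqrt{\frac{2L}R}\,\|\mu-\bar\lambda\|_2 .
\]
By \eqref{eq:dual} and the triangle inequality,
\[
\|\widehat\lambda-\lambda\|_1\le\mathcal J(\widehat\lambda)+\mathcal J(\lambda)+Cr/\Omega\le2\mathcal J(\lambda)+Cr/\Omega .
\]
The two uniform bounds and \eqref{eq:hw} now yield
\[
\E\|\widehat\lambda-\lambda\|_1\le C\Big(\frac r\Omega+\frac{\Omega\sigma^2}{nK}+\sigma\sqrt{\frac L{Rn}}+e^KL\sqrt{\frac{R\Omega}n}\Big).
\]
Each of the first three terms equals $\Delta$. The last equals $e^KK^{5/4}q^{-1/4}\Delta$, which is at most $C\Delta$ because $e^K\le e\,q^{1/8}$.\qed

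\subsection{Proof of Theorem~\ref{thm:spec}: Lower Bound}
It suffices to treat $\sigma=b=1$ and $d=r$, using examples of rank at most one with a positive semidefinite mean. Indeed, take such an example $A$ of size $\lfloor r/b\rfloor$, form $\sigma b^{-1/2}A\otimes I_b$, and pad it with zeros. The resulting law is in $\mathcal P(\sigma,b)$, and its mean has rank at most $r$. Averaging an estimate of its spectrum over blocks of length $b$ and rescaling estimates $\lambda(\E A)$, with $\ell_1$ error smaller by a factor of at least $\sigma\sqrt b$. Since $\lfloor r/b\rfloor\asymp r/b$, the general bound follows.

Let $q=r^3/n$. We need the lower bound $c\min\{1,\sqrt{r/(n\log(e+q))}\}$.

\paragraph{The case $n<r^2$.} Here $r\ge2$. Take $A=e_Je_J^\top$ and apply Lemma~\ref{lem:known}(b) with sample size $n_0=\max\{n,\lceil C_0r/\log r\rceil\}$. The minimax error does not increase with the sample size, and $\log n_0\le C\log r$. So the error is at least $c\min\{1,\sqrt{r/(n\log r)}\}$. This suffices because $q>r$.

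\paragraph{The case $n\ge r^2$.} For $a\in[0,1]^r$, let $A=2^{-1/2}\xi\,e_Je_J^\top$, where $J$ is uniform and $\xi\sim N(a_J,1)$ given $J$. Then $\E\|A\|_F^2\le1$ and $H=\mathrm{diag}(a)/(\sqrt2r)$. Set
\[
s=\lceil q\rceil,\qquad T=\lceil\log_2(4s)\rceil,\qquad W=\lfloor r/s\rfloor,\qquad \delta=\frac13\sqrt{\frac r{nT}} .
\]
We have $s\le r\le n/r$, $T\le2s$ and $Ws\ge r/2$.

Form $W$ groups of $s$ coordinates, and set the remaining coordinates of $a$ to zero. Give the groups independent fair bits $\omega_0,\dots,\omega_{W-1}$. Each coordinate in group $v$ independently takes the value $(v(T+1)+l+1)\delta$, where $l$ is $\mathrm{Bin}(T,\frac12)$ conditioned to have parity $\omega_v$. These values lie in $[0,1]$, since
\[
W(T+1)\delta\le\tfrac23\sqrt{qT}/s<1 .
\]

The groups occupy disjoint intervals, so each occupies a fixed block of positions in the sorted vector. Given an estimate of that vector, consider its block for group $v$. The total distances of its entries to the even grid and to the odd grid of that group add up to at least $s\delta$. Decode $\omega_v$ as the parity with the smaller total. A wrong decision implies an $\ell_1$ error of at least $s\delta/2$ on the block.

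We now bound the total variation distance between the laws of the data for two bit strings that differ in one place. Condition on the indices $J_1,\dots,J_n$. The observations of different coordinates are then independent. For a coordinate observed $N$ times, let $p_x$ be the density of $N$ independent $N(x,1)$ variables. Its $T$th derivative in $x$ is $N^{T/2}p_x$ times the $T$th Hermite polynomial of a standard normal variable. Hence $\|\partial_x^Tp_x\|_{L^1}\le N^{T/2}\sqrt{T!}$. The total variation distance between the two parity mixtures is therefore
\[
2^{-T}\Big\|\sum_{l=0}^T(-1)^l\binom Tl p_{x+l\delta}\Big\|_{L^1}\le\Big(\frac{\delta\sqrt{NT}}2\Big)^T .
\]
If $N\le5n/r$, this is at most $2^{-T}\le1/(4s)$. By Chebyshev's inequality, $N>5n/r$ has probability at most $r/(16n)\le1/(16s)$. Summing over the $s$ coordinates of the group bounds the distance by $5/16$.

Each bit is thus decoded incorrectly with probability at least $\frac12(1-\frac5{16})>\frac13$. The Bayes error for the sorted vector $a$ is at least $Ws\delta/6\ge r\delta/12$. For $\lambda(H)$ it is at least $\delta/(12\sqrt2)$. Since $T\asymp\log(e+q)$, the proof is complete.\qed

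\subsection{Proof of Proposition~\ref{prop:alg}}
Given the data, the outputs of the chains are independent with mean $\Tr\widehat g$. For any complex matrix $Z$,
\[
\E_\xi|\xi^\top Z\xi|^2\le|\Tr Z|^2+2\|Z\|_F^2\le3\|Z\|_*^2 .
\]
Telescoping the product of contractions and using Lemma~\ref{lem:damp}(c) gives
\[
\|I-\Pi(u,\tau_U(z))\|_*\le\frac{u|z|}n\sum_j\|A_j\|_* .
\]
By \eqref{eq:w}, the second moment of the output of one chain is at most
\[
3\|\nu\|L^2\int u^2|z|^2\,d|\nu|\le Ce^{2K}L^2/\gamma^2 .
\]
Hence $\E|\widehat r-\Tr\widehat g|\le Ce^KL/(\gamma\sqrt p)$. Adding the bound of Theorem~\ref{thm:g} completes the proof.\qed

\section{Auxiliary Lemmas}
\begin{lemma}\label{lem:damp}
Let $A$ be real symmetric and let $s=\re\tau>0$.
\begin{enumerate}
\item[(a)] $A_\tau$ is dissipative.
\item[(b)] $\|I+ihA_\tau\|\le1$ for $0\le h\le2s$.
\item[(c)] $\|A_\tau\|_*\le(|\tau|/s)\|A\|_*$.
\item[(d)] $\|Q(A_\tau-A)Q\|_*\le(|\tau|^2/s)\Tr(QA^2)$ for every orthogonal projection $Q$, including $Q=I$.
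\end{enumerate}
\end{lemma}
\begin{proof}
Write $\tau=s+iy$ and diagonalize $A$ in an orthonormal basis. An eigenvalue $a$ becomes $a_\tau=a/(1-i\tau a)$, and
\[
\im a_\tau=\frac{sa^2}{|1-i\tau a|^2},\qquad
|1+iha_\tau|^2=\frac{(1+ya)^2+(s-h)^2a^2}{(1+ya)^2+s^2a^2}.
\]
This proves (a) and (b). Next, $|1-i\tau a|=|\tau|\,|\tau^{-1}-ia|\ge|\tau|\re(\tau^{-1})=s/|\tau|$, which proves (c). It also gives $|a_\tau-a|=|\tau|a^2/|1-i\tau a|\le|\tau|^2a^2/s$. Summing over the unit eigenvectors $v$, with $\|Qvv^\top Q\|_*=\|Qv\|^2$, proves (d).
\end{proof}

\begin{lemma}\label{lem:diss}
Let $M$ be dissipative, let $H$ be real symmetric, and let $u\ge0$.
\begin{enumerate}
\item[(a)] $\|e^{iuM}\|\le1$, and $\|(\zeta-M)^{-1}\|\le1/|\im\zeta|$ for $\im\zeta<0$.
\item[(b)] $\|e^{iuM}-e^{iuH}\|_*\le u\|M-H\|_*$.
\item[(c)] If $F(\zeta)=\int e^{iu\zeta}\rho(u)\,du$ with $\rho$ integrable and compactly supported in $(0,\infty)$, then
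\[
|\Tr(F(M)-F(H))|\le\|M-H\|_*\,\sup_\R|F'| .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
For $y=e^{iuM}v$ we have $\frac d{du}\|y\|^2=-2\im(y^*My)\le0$. Also, $|v^*(\zeta-M)v|\ge|\im\zeta|\,\|v\|^2$ when $\im\zeta<0$. This proves (a). Part (b) follows from (a) and
\[
e^{iuM}-e^{iuH}=i\int_0^ue^{itM}(M-H)e^{i(u-t)H}\,dt .
\]

For (c), the matrices $M_t=H+t(M-H)$ are dissipative for $0\le t\le1$, and
\[
\Tr(F(M)-F(H))=\int_0^1\Tr\big(F'(M_t)(M-H)\big)\,dt .
\]
By the dilation theorem of Sz.-Nagy \citep[Chapter I]{nagy}, every strongly continuous contraction semigroup on a Hilbert space is the compression of a strongly continuous unitary group on a larger space. So, for each $t$, there is a self-adjoint operator $S$ such that $e^{iuM_t}$ is the compression of $e^{iuS}$ for all $u\ge0$. Integrating against $iu\rho(u)$ shows that $F'(M_t)$ is the compression of $F'(S)$. Its norm is therefore at most $\sup_\R|F'|$.
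\end{proof}

\begin{lemma}\label{lem:prod}
If $0\le u\le2n\re\tau$ and $\|B\|\le1$, then
\[
\Big(\E\big|\Tr\big(B(\Pi(u,\tau)-e^{iuH_\tau})\big)\big|^2\Big)^{1/2}\le\frac{2|\tau|}{\re\tau}\cdot\frac{uL}{\sqrt n}.
\]
\end{lemma}
\begin{proof}
Put $\varepsilon=|\tau|uL/(n\re\tau)$ and $Z=\Tr(B\Pi(u,\tau))$. Let $Z_j$ be the same trace with the $j$th factor omitted, so that $Z_j$ does not depend on $A_j$. All factors are contractions by Lemma~\ref{lem:damp}(b), so $|Z-Z_j|\le\frac un\|A_{j,\tau}\|_*$. The Efron--Stein inequality and Lemma~\ref{lem:damp}(c) give
\[
\E|Z-\E Z|^2\le\sum_j\E|Z-Z_j|^2\le n\varepsilon^2 .
\]
By independence, $\E\Pi=T^n$, where $T=I+iuH_\tau/n$ is a contraction with $\|T-I\|_*\le\varepsilon$. Following \citet{chernoff}, let $N$ be Poisson with mean $n$. Then $e^{iuH_\tau}=\E T^N$, so
\[
\|T^n-e^{iuH_\tau}\|_*\le\varepsilon\,\E|N-n|\le\varepsilon\sqrt n .
\]
Adding the two bounds proves the claim.
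\end{proof}

The last lemma records the two published lower bounds that we use.
\begin{lemma}\label{lem:known}
Consider $n_0\ge2$ independent draws from an unknown distribution $\pi$ on $\{1,\dots,S\}$, where $S\ge2$.
\begin{enumerate}
\item[(a)] \citep[Theorem 1]{wy} Over distributions whose nonzero masses are at least $1/S$, every integer-valued estimator of $|\mathrm{supp}\,\pi|$ has worst-case mean squared error at least
\[
S^2\exp\Big(-C\max\big\{\sqrt{n_0\log S/S},\ n_0/S,\ 1\big\}\Big).
\]
\item[(b)] \citep[Theorem 1]{hjw} There is a universal $C_0\ge1$ such that, for $n_0\ge C_0S/\log S$, every estimator of the sorted vector $\pi$ has worst-case expected $\ell_1$ error at least $c\sqrt{S/(n_0\log n_0)}$.
\end{enumerate}
\end{lemma}
Part (a) is stated by \citet{wy} for a countable alphabet. The two forms are equivalent: the support has at most $S$ symbols, so the observed symbols can be relabeled by a uniformly random injection into $\{1,\dots,S\}$.

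\end{document}
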